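# Minimax Offline Reinforcement Learning from Sampled Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning (RL) selects a policy from a fixed batch of transitions. Stein-based pessimism supposes that each transition also carries the discrete score of the true kernel, that is, the probability ratios between the observed next state and its neighbors. We determine what these scores are worth. With $S$ states, effective horizon $H$ and concentrability $C^\star$, the minimax sample complexity for accuracy $\epsilon$ is, up to logarithms,
$$\frac{H^2SC^\star}{\epsilon}\,\min\Big\{\frac H\epsilon,\ \kappa\Big\}.$$
Here $\kappa=1$ for log-concave transitions, $\kappa=\sqrt S$ for unimodal transitions, and $\kappa=\infty$ once two modes are allowed. Without scores, $\kappa=\infty$ in all three cases. Scores therefore break the $\epsilon^{-2}$ barrier for unimodal dynamics, and have no worst-case value for multimodal dynamics. Our main algorithm penalizes only the variance between the regions that the observed scores fail to connect. An exact Bayes identity shows that this variance is the uncertainty left in the data.

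## 1. Introduction

In reinforcement learning, an agent acts in a Markov decision process (MDP) whose transitions it does not know. When interaction is impossible, it must learn from logged transitions, which may cover good policies poorly. *Pessimism* addresses this by subtracting an uncertainty penalty from each value estimate (Jin et al., 2021; Rashidinejad et al., 2021). With $T$ transitions, a Bernstein penalty gives sub-optimality $\tilde O(\sqrt{H^3SC^\star/T})$, and no method does better from transitions alone (Li et al., 2024).

Koppel et al. (2024) instead penalize by the discrete Stein discrepancy (DSD) of Yang et al. (2018), with the aim of handling multimodal transitions. Evaluating the DSD requires the *score* of the true kernel at the sampled next states. They suggest that a simulator may supply these values, and otherwise estimate them from the batch. The guarantee they state has leading term $\sqrt{H^4SC^\star/T}$.

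A batch with true scores is a different statistical experiment from a batch without them. It does not reveal the model, since scores are seen only at visited states. Yet the known lower bound no longer applies to it. This raises a question that seems not to have been asked:

*How many transitions can sampled scores save, and how does the saving depend on the number of modes?*

The scores partition the state space into regions that we call *basins*. Inside a basin they determine the next-state law exactly, so only the masses of the basins remain to be estimated. A unimodal law has one dominant basin, whereas a valley hides the relative weight of two modes. Building on this, our **contributions** are to:

- derive a penalty from the variance between basins, which is the residual variance of an optimal Stein control variate (Sec. 3);
- prove an instance-dependent bound that recovers the rate of Li et al. (2024) on every MDP and gives a $1/T$ rate under unimodality (Theorem 4.2), with a further gain under log-concavity (Theorem 4.3);
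- establish lower bounds that match in $S$, $H$, $C^\star$ and $T$ for each class (Theorem 4.4);
- show that the variance between basins gives the exact Bayes risk under every Dirichlet prior (Theorem 4.5).

Table 1 (Appendix A) compares these rates with earlier ones.

## 2. Problem Formulation

The state space is $\mathcal S=\{0,\dots,m-1\}^d$, with $m\ge2$, $S=m^d$, and addition modulo $m$. States $x$ and $x+e_i$ are *neighbors*, where $e_i$ is a unit vector. The case $d=1$ is a cyclic ordering of an arbitrary finite set.

There are $A$ actions, known rewards $r(s,a)\in[0,1]$, and unknown transition rows $P_{s,a}$, which may have zero entries. The discount is $\gamma\in[1/2,1)$, and $H=1/(1-\gamma)$. For a law $p$ and a function $V$, write $pV=\sum_xp(x)V(x)$.

A stationary policy $\pi$ has value $V^\pi$ and return $J(\pi)=\rho V^\pi$, where $\rho$ is the initial law. Its occupancy measure is $\mu_\pi(s)=H^{-1}\sum_{t\ge0}\gamma^t\,\mathbb P(s_t=s)$. Fix a deterministic optimal policy $\pi^\star$, with value $V^\star$, action-value $Q^\star$, occupancy $\mu^\star$ and transition matrix $P^\star$.

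### 2.1. Offline Reinforcement Learning with Scores

The discrete score of a law $p$ at a point $x$ of its support is
$$\mathbb S_p(x)_i=1-\frac{p(x+e_i)}{p(x)},\qquad i=1,\dots,d. \tag{2.1}$$
The batch consists of $T$ independent tuples $(s,a,s',\mathbb S_{P_{s,a}}(s'))$, where $(s,a)\sim\mu_b$ and $s'\sim P_{s,a}$. As in Li et al. (2024), the sampling law $\mu_b$ is arbitrary. We take $T$ even and split the batch into halves $\mathcal D_1,\mathcal D_2$. Let $n_j(s,a)$ count the occurrences of $(s,a)$ in $\mathcal D_j$.

We consider four classes of rows:

- $\mathcal P_{\rm all}$ contains all laws.
- $\mathcal P_{\rm bi}$ contains the *bimodal* laws, for which every set $\{p>t\}$, $t\ge0$, has at most two connected components.
- $\mathcal P_{\rm uni}(\ell)$ contains the *unimodal* laws with at most $\ell$ support points. For these, every such set is connected or empty.
- $\mathcal P_{\rm lc}$ contains the products of $d$ *log-concave* laws on $\{0,\dots,m-1\}$. Such a law has an interval as its support, and $p(x+1)/p(x)$ is nonincreasing there, with the convention $p(m)=0$.

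### 2.2. Pessimism in Offline RL

A pessimistic method replaces $P_{s,a}V$ by a lower estimate $L_{s,a}(V)$. Our estimates map $[0,H]^S$ to $[0,H]$ and are 1-Lipschitz in the supremum norm. The operator
$$(\mathcal TV)(s)=\max_a\{r(s,a)+\gamma L_{s,a}(V)\} \tag{2.2}$$
is then a $\gamma$-contraction of $[0,H]^S$. We write $\hat V$ for its fixed point and $\hat\pi$ for a policy attaining the maximum at $\hat V$.

## 3. Basin-Directed Pessimism

A DSD penalty uses scores to *measure* the error of the empirical row. We use them to *remove* part of that error, and penalize the rest.

### 3.1. Basins and Stein's Identity

Suppose the score of $p$ has been observed on a set $O$. Link $x$ to $x+e_i$ whenever $x\in O$ and $p(x+e_i)>0$. The *basins* are the connected components of the resulting undirected graph on $\mathcal S$.

Multiplying ratios along paths gives the conditional law of $p$ on each basin. We can therefore compute
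$$(\Pi V)(x)=\mathbb E_p[V\mid\text{basin of }x], \tag{3.1}$$
where $\Pi V(x)=V(x)$ on singleton basins.

For $f=(f_1,\dots,f_d)$, the discrete Stein operator, summed over coordinates, is
$$\mathbb A_pf(y)=\sum_i\Big[f_i(y-e_i)-\frac{p(y+e_i)}{p(y)}f_i(y)\Big].$$
Let $\mathcal F_O$ contain those $f$ for which $f_i(x)=0$ unless $x\in O$ and $p(x+e_i)>0$.

**Proposition 3.1.** *For every $V$, we have $p\,\Pi V=pV$ and*
$$\operatorname{Var}_p(\Pi V)=\min_{f\in\mathcal F_O}\operatorname{Var}_p(V-\mathbb A_pf)\le\operatorname{Var}_p(V).$$

The proof is in Appendix C.1.

**Interpolating Between Samples.** For a log-concave law on $\{0,\dots,m-1\}$, the ratio $R(x)=p(x+1)/p(x)$ is monotone, so scores also constrain unvisited states. Take $n$ scored samples, and set $R(m-1)=0$ regardless of the wrap-around score. Let $x_0$ be a sample median chosen among the observed points. Let $x^-$ and $x^+$ be the nearest observed points with $x^-\le x\le x^+$. Put $f(x_0)=1$ and
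$$f(x+1)=f(x)R(x^+)\quad(x\ge x_0),\qquad f(x)=f(x+1)/R(x^-)\quad(x<x_0). \tag{3.2}$$
If the required observed point does not exist, the new value is zero. Let $\tilde p=f/\sum_xf(x)$.

**Proposition 3.2.** *If $p$ is log-concave and $\iota\ge1$, then with probability at least $1-(m+2)e^{-\iota}$,*
$$d_{\rm TV}(\tilde p,p)\le480\,\iota\log_2(2n)/n.$$

The proof is in Appendix C.2.

### 3.2. Pessimistic Algorithms

Fix $\delta\in(0,1)$ and let $\iota=\log(12S^2AT/\delta)$. Both algorithms return the policy $\hat\pi$ of Sec. 2.2.

- *Basin Value Iteration (Basin-VI).* For each pair $(s,a)$, build $\Pi=\Pi_{s,a}$ from $\mathcal D_1$. Let $\hat p$ be the empirical next-state law of that pair in $\mathcal D_2$, and let $n=n_2(s,a)$. Set
$$b(V)=\max\Big\{6\sqrt{\frac{\iota\operatorname{Var}_{\hat p}(\Pi V)}{n}},\ \frac{36H\iota}{n}\Big\},\qquad L_{s,a}(V)=\big(\hat p\,\Pi V-b(V)\big)_+. \tag{3.3}$$
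Lemma C.3 shows that this map is 1-Lipschitz.

- *Log-Concave Value Iteration (LC-VI).* For each pair, apply (3.2) to each coordinate of its next states in $\mathcal D_1$. Let $\tilde P_{s,a}$ be the product of the resulting laws, and let $n=n_1(s,a)$. Set
$$L_{s,a}(V)=\big(\tilde P_{s,a}V-480\,dH\iota\log_2(T)/n\big)_+. \tag{3.4}$$

In both cases $L_{s,a}=0$ if $n=0$.

**Computational Effort.** Graph search finds the basins. Summed over all pairs, the non-singleton basins contain $O(dT)$ states, so one iteration of Basin-VI costs $O(dT+SA)$ arithmetic operations. Stopping either algorithm after $\lceil H\log T\rceil$ iterations adds at most $2H^2/T$ to the bounds below (Lemma C.1).

## 4. Convergence

We use the standard coverage condition.

**Assumption 4.1.** *(Single-Policy Concentrability) For every state, $\mu^\star(s)\le C^\star\mu_b(s,\pi^\star(s))$.*

Sums weighted by $\mu^\star$ run over its support. Put
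$$K=\sum_s\frac{\mu^\star(s)}{\mu_b(s,\pi^\star(s))}\le SC^\star,\qquad \sigma_\star^2(s)=\operatorname{Var}_{P_{s,\pi^\star(s)}}\big(\Pi_{s,\pi^\star(s)}V^\star\big).$$
The between-basin variance $\sigma_\star^2(s)$ depends on $\mathcal D_1$.

**Theorem 4.2.** *Under Assumption 4.1, with probability at least $1-\delta$, Basin-VI satisfies*
$$J(\pi^\star)-J(\hat\pi)\le48H\sum_s\mu^\star(s)\sqrt{\frac{\iota\,\sigma_\star^2(s)}{T\mu_b(s,\pi^\star(s))}}+\frac{5184H^2K\iota}{T}. \tag{4.1}$$
*On the same event, the first term is at most $136\sqrt{H^3K\iota/T}$. If the rows used by $\pi^\star$ lie in $\mathcal P_{\rm uni}(\ell)$, it is also at most $96H^2\sqrt\ell\,K\iota/T$.*

The proof is in Appendix D. The bound has the form of the finite-horizon bound of Yin & Wang (2021), with the conditional variance reduced to its between-basin part. The algorithm does not need to know $\ell$ or whether any row is unimodal.

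**Theorem 4.3.** *Under Assumption 4.1, if all rows lie in $\mathcal P_{\rm lc}$, then with probability at least $1-\delta$, LC-VI satisfies*
$$J(\pi^\star)-J(\hat\pi)\le3840\,dH^2K\iota\log_2(T)/T.$$

This is also proved in Appendix D. Note that $d\le\log_2S$.

Let $\mathcal R_T(\mathcal P)$ be the minimax value of $\mathbb E[J(\pi^\star)-J(\hat\pi)]$. The infimum is over all algorithms that return a stationary, possibly randomized, policy. The supremum is over all $(P,r,\rho,\mu_b)$ that satisfy Assumption 4.1 and have rows in $\mathcal P$. Below, $\approx$ hides universal constants and, in the upper bounds only, powers of $\log(SAT)$.

**Theorem 4.4.** *Let $S\ge12$, $A\ge2$, $C^\star\ge2$ and $3\le\ell\le S$. With $N=T/(SC^\star)$,*
$$\begin{aligned}
\mathcal R_T(\mathcal P_{\rm lc})&\approx\min\{H,\ H^2/N\},\\
\mathcal R_T(\mathcal P_{\rm uni}(\ell))&\approx\min\{H,\ \sqrt{H^3/N},\ H^2\sqrt\ell/N\},\\
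\mathcal R_T(\mathcal P_{\rm bi}),\ \mathcal R_T(\mathcal P_{\rm all})&\approx\min\{H,\ \sqrt{H^3/N}\}.
\end{aligned}$$
*The first lower bound holds even if each sample reveals its entire row $P_{s,a}$. If the scores are withheld, all four classes have the third rate.*

The proof is in Appendix E. Taking $\ell=S$ and solving for $T$ gives the formula in the abstract, for $\epsilon$ below a constant multiple of $H$. The theorem has three consequences:

1. Under log-concavity, one sampled score is worth as much as the whole row, up to logarithms.
2. Under unimodality, scores start to improve the worst-case rate at $T\approx H\ell SC^\star$.
3. Scores estimated from the batch cannot improve any of these rates, because an algorithm using them is an algorithm without scores.

The last result shows that the between-basin variance is also the right quantity away from the worst case. For one row $p$, let $\sigma_n^2(p,V)$ be the expectation of $\operatorname{Var}_p(\Pi V)$ when $\Pi$ is built from $n$ samples of $p$.

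**Theorem 4.5.** *Fix $V$. Draw $p$ from a Dirichlet law with positive parameters summing to $\alpha_0$, and then draw $n$ scored samples from $p$. Over all estimators $\hat\theta$,*
$$\min_{\hat\theta}\ \mathbb E(\hat\theta-pV)^2=\frac{\mathbb E\,\sigma_n^2(p,V)}{n+\alpha_0}.$$

The proof is in Appendix F. By Proposition 3.1, the estimator $\hat p\,\Pi V$ with $n$ samples in each half has mean squared error exactly $\sigma_n^2(p,V)/n$ at every $p$. Its average error is therefore at most twice the optimal $n$-sample error, simultaneously for all Dirichlet priors with $\alpha_0\le n$. These include the prior $\operatorname{Dir}(np_0)$ centered at any positive law $p_0$.

## 5. An Example

We report no experiments, but one exact calculation separates the two uses of the score. Take $d=1$, $m=4$, $p\propto(k,1,k,1)$ for an integer $k$, and $V=H\mathbf 1_{\{2\}}$.

**The DSD penalty.** With positive probability, a sample of size $k+1$ contains $k$ copies of state 0 and one of state 3. For its empirical law,
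$$\hat p\,\mathbb A_pf=\frac{f(2)-f(0)}{k+1},\qquad |(\hat p-p)V|=\frac{Hk}{2(k+1)}.$$
The DSD is the supremum of the first expression over the unit ball of the exponential Hamming kernel. Functions in that ball are bounded by one, so the DSD is at most $2/(k+1)$. Hence the almost-sure bound $|(\hat p-p)V|\le H\cdot{\rm DSD}$, stated as Proposition 3.1 of Koppel et al. (2024), fails for $k>4$. No constant factor repairs it. We use no result of that paper.

**The basin penalty.** If $\mathcal D_1$ contains both modes and no valley state, the basins are $\{0,1\}$ and $\{2,3\}$. The between-basin variance is then of order $H^2$. Once $\mathcal D_1$ also contains a valley state, which takes about $k$ samples, the basins merge and this variance is zero.

## 6. Conclusions

Sampled scores reduce the cost of offline RL from $\epsilon^{-2}$ to $\epsilon^{-1}$ when transitions are unimodal. A second mode removes the worst-case gain, although (4.1) still records any gain on a particular instance. Our analysis assumes exact scores, independent transitions and known rewards. Noisy scores, trajectory data and the sharp logarithmic factors remain open.

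## A. Expanded Literature Review

| Rows | Scores | Rate | Matching lower bound | Reference |
|---|---|---|---|---|
| All | No | $\sqrt{H^5/N}$ | No | Rashidinejad et al. (2021) |
| All | Estimated | $\sqrt{H^4/N}$, as stated | No | Koppel et al. (2024) |
| All | No | $\sqrt{H^3/N}$ | Yes | Li et al. (2024) |
| Bimodal or all | Sampled | $\sqrt{H^3/N}$ | Yes | This work |
| Unimodal | Sampled | $\min\{\sqrt{H^3/N},H^2\sqrt\ell/N\}$ | Yes | This work |
| Log-concave | Sampled | $H^2/N$ | Yes | This work |

*Table 1: Leading sub-optimality terms up to logarithms, with $N=T/(SC^\star)$.*

Stein control variates can beat the Monte Carlo rate for smooth integrands (Oates et al., 2017), and discrete versions appear in Shi et al. (2022). Liu et al. (2019) reduce variance by summing exactly over the heavy atoms of a known law. Here the law is unknown and the integrand is an arbitrary bounded function.

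It is known that scores miss mixing weights (Wenliang & Kanagawa, 2020) and that data can supply those weights (Koehler & Vuong, 2024). Theorems 4.4 and 4.5 quantify this division for scores observed only at the data. Oracles that reveal probabilities themselves are studied by Canonne & Rubinfeld (2014) and Onak & Sun (2018). Jourdan & Flammarion (2026) obtain $1/n$ rates from deterministic labels in parametric families.

Several tools in the proofs are borrowed. The maximum in (3.3) follows Zhang et al. (2021) and Li et al. (2024). The leave-one-out argument follows Agarwal et al. (2020) and Li et al. (2024). The total-variance argument and two-point instance go back to Azar et al. (2013), and the rare-state instance adapts Rajaraman et al. (2020). The concave profile in Appendix C.2 is a discrete form of the one in Bobkov (1996).

## B. Technical Preliminaries

**Bernstein's inequality.** The mean of $n$ i.i.d. variables in $[0,c]$ with variance $\sigma^2$ is within $\sigma\sqrt{2\iota/n}+2c\iota/(3n)$ of its expectation, with probability at least $1-2e^{-\iota}$.

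**Hellinger distance.** Let $h^2(p,q)=\sum(\sqrt p-\sqrt q)^2\le2$. Then $d_{\rm TV}\le h$ and $h^2(p^{\otimes T},q^{\otimes T})\le Th^2(p,q)$. For Bernoulli laws with parameters $\lambda,\lambda'$, we have $h^2\le(\lambda-\lambda')^2/(\lambda(1-\lambda))$.

**Occupancy identities.** For every function $U$ and stationary policy $\pi$,
$$\mu^\star(U-\gamma P^\star U)=\rho U/H, \tag{B.1}$$
$$J(\pi^\star)-J(\pi)=H\sum_{s,a}\mu_\pi(s)\pi(a|s)\big(V^\star(s)-Q^\star(s,a)\big). \tag{B.2}$$

**Dirichlet laws.** For a fixed partition of a Dirichlet vector, the block masses are Dirichlet with summed parameters. They are independent of the conditional laws within the blocks. If $\lambda$ is Dirichlet with total parameter $c$ and mean $\bar\lambda$, then $\operatorname{Var}(\lambda v)=\operatorname{Var}_{\bar\lambda}(v)/(c+1)$ for each fixed vector $v$.

## C. Technical Lemmas, Propositions, and Their Proofs

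### C.1. Proof of Proposition 3.1

Work in $L^2(p)$, where $\Pi$ is the orthogonal projection onto functions constant on basins. The space $\mathbb A_p\mathcal F_O$ is spanned by the functions
$$g_{xy}=\mathbf 1_{\{y\}}-\frac{p(y)}{p(x)}\mathbf 1_{\{x\}},$$
one for each link from $x\in O$ to $y=x+e_i$. We have $\langle g_{xy},W\rangle_p=p(y)(W(y)-W(x))$. So $W$ is orthogonal to this space exactly when it is constant on basins. Thus $\mathbb A_p\mathcal F_O=\ker\Pi$, and its elements have mean zero. The claims follow from Pythagoras' theorem. ∎

### C.2. Proof of Proposition 3.2

Let $\eta=\iota/n$. We may assume $\eta\le1/160$, since otherwise the bound exceeds one.

**A good event.** With probability at least $1-me^{-\iota}$, every interval of mass at least $\eta$ contains a sample. To see this, take a union bound over the shortest such interval with each left endpoint.

If $p(\le x_0)<1/4$, then at least half the samples lie in the fixed set $\{x:p(\le x)<1/4\}$, whose mass is below $1/4$. By Hoeffding's inequality, this has probability at most $e^{-n/8}\le e^{-\iota}$. The other side is symmetric. We therefore assume that every unobserved interval has mass below $\eta$, and that $p(\le x_0)$ and $p(\ge x_0)$ are at least $1/4$.

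**Accumulated error.** Let $\varepsilon(x)$ be the absolute difference between $\log R(x)$ and the logarithm of its substitute in (3.2). It is zero at observed $x$, and we take it to be infinite when there is no substitute. Say that $x\ge x_0$ *affects* the states $y>x$, and that $x<x_0$ affects the states $y\le x$.

Since $R$ is nonincreasing, every $y$ in the support satisfies
$$p(x_0)f(y)=p(y)\exp\Big(-\sum_{x\text{ affects }y}\varepsilon(x)\Big),$$
and $f$ vanishes off the support. Hence both $p$ and $\tilde p$ dominate $p(x_0)f$, which gives
$$d_{\rm TV}(\tilde p,p)\le\sum_yp(y)\min\Big\{1,\sum_{x\text{ affects }y}\varepsilon(x)\Big\}.$$

Put $u_x=p(\ge x)$ and $q_x=\min\{u_x,1-u_x\}$. Call an unobserved $x$ *outer* if $q_x<40\eta$, and *inner* otherwise.

An outer $x>x_0$ has $1-u_x\ge1/4\ge40\eta$, so $u_x<40\eta$. Likewise, an outer $x<x_0$ has $p(<x)<40\eta$, so $p(\le x)<41\eta$. The affected sets on each side are nested. Outer points therefore affect total mass at most $81\eta$.

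An inner $x$ affects mass at most $3q_x$. For $x>x_0$, that mass is at most $u_x\le3/4\le3(1-u_x)$. For $x<x_0$, it is at most $3/4\le3u_x$, and also at most $1-u_x+\eta\le2(1-u_x)$. Consequently,
$$d_{\rm TV}(\tilde p,p)\le81\eta+3\sum_{x\text{ inner}}q_x\varepsilon(x). \tag{C.1}$$

**A concave profile.** Define $\phi$ on $[0,1]$ by linear interpolation of $\phi(0)=0$ and $\phi(u_x)=p(x)$, for $x$ in the support. Its slope on $[u_{x+1},u_x]$ is $1-R(x)$. Thus $\phi$ is concave and nonnegative, and it is positive on $(0,1)$. For $u,v\in(0,1)$ and either one-sided derivative, it follows that
$$\frac{\phi(v)}{\phi(u)}\le\max\Big\{\frac vu,\frac{1-v}{1-u}\Big\},\qquad|\phi'(v)|\le\frac{\phi(v)}{\min\{v,1-v\}}. \tag{C.2}$$

Fix $\tau\in\{1/2,1/4,\dots\}$ with $\tau\ge40\eta$. Let $X$ be the set of inner points with $u_x\in(\tau/2,\tau]$, and suppose it is nonempty. Put $\Omega=[\tau/4,5\tau/4]$ and $\beta=\min_\Omega\phi$. Each $x\in X$ satisfies $\beta\le p(x)<\eta$. By (C.2), on $\Omega$ we have
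$$\phi\le5\beta,\qquad|\phi'|\le20\beta/\tau\le1/2.$$

For $x\in X$, consider the maximal unobserved interval containing $x$. Its mass is below $\eta<q_x$, so it is bounded by observed points $x^-$ and $x^+$. Both $u_{x^-+1}$ and $u_{x^+}$ are within $\eta$ of $u_x$, and hence lie in $\Omega$. The numbers $1-R(x^-)$ and $1-R(x^+)$ are one-sided derivatives of $\phi$ at these two points. So both ratios are within $20\beta/\tau\le1/2$ of one, and
$$\varepsilon(x)\le\log R(x^-)-\log R(x^+)\le2\big(R(x^-)-R(x^+)\big).$$

Each such interval contains at most $\eta/\beta$ points of $X$. By monotonicity, the differences $R(x^-)-R(x^+)$ sum to at most $40\beta/\tau$ over the distinct intervals. Hence
$$\sum_{x\in X}q_x\varepsilon(x)\le\tau\cdot\frac\eta\beta\cdot\frac{80\beta}\tau=80\eta.$$

The same argument applies to the points with $1-u_x\in(\tau/2,\tau]$, using the window $1-\Omega$. There are at most $\log_2(1/(40\eta))$ values of $\tau$. So (C.1) is at most
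$$81\eta+480\eta\log_2\frac1{40\eta}\le480\eta\log_2(2n).\qquad∎$$

### C.3. Auxiliary Lemmas for Value Iteration

Define the deficit $\zeta(s,a)=P_{s,a}\hat V-L_{s,a}(\hat V)$, and put $\zeta^\star(s)=\zeta(s,\pi^\star(s))$. We always have $\zeta\le H$.

**Lemma C.1.** *Suppose $\zeta\ge0$, and let $D=V^\star-\hat V$. Then $0\le D\le H$, $D-\gamma P^\star D\le\zeta^\star$, and*
$$J(\pi^\star)-J(\hat\pi)\le H\mu^\star\zeta^\star.$$
*For the greedy policy after $\lceil H\log T\rceil$ iterations, the last bound increases by at most $2H^2/T$.*

*Proof.* Since $\zeta\ge0$, we have $\hat V(s)\le r(s,\hat\pi(s))+\gamma P_{s,\hat\pi(s)}\hat V$. Iterating gives $\hat V\le V^{\hat\pi}\le V^\star$. Also,
$$\hat V(s)\ge r(s,\pi^\star(s))+\gamma(P^\star\hat V)(s)-\zeta^\star(s),$$
which gives the inequality for $D$. Then (B.1) yields $J(\pi^\star)-J(\hat\pi)\le\rho D\le H\mu^\star\zeta^\star$.

The stopped iterate is within $H/T$ of $\hat V$. Its greedy policy thus satisfies the first inequality of this proof with an extra term $2H/T$, which sums to $2H^2/T$. ∎

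**Lemma C.2.** *For $U\in[0,H]^S$,*
$$\sum_s\mu^\star(s)\operatorname{Var}_{P_{s,\pi^\star(s)}}(U)\le8H\,\mu^\star(U-\gamma P^\star U)_+.$$

*Proof.* At each state, $\gamma^2$ times the variance is at most
$$\big(\gamma P^\star U^2-U^2\big)+(U-\gamma P^\star U)(U+\gamma P^\star U).$$
The first term has nonpositive $\mu^\star$-mean by (B.1). The second is at most $2H(U-\gamma P^\star U)_+$. Finally, $\gamma^2\ge1/4$. ∎

**Lemma C.3.** *The map $L_{s,a}$ in (3.3) is 1-Lipschitz on $[0,H]^S$.*

*Proof.* Put $t=\sqrt{\iota/n}$ and $\hat\sigma^2=\operatorname{Var}_{\hat p}(W)$. The projection $\Pi$ preserves $[0,H]^S$, and both it and the positive part are 1-Lipschitz. It suffices to treat
$$W\mapsto\hat pW-\max\{6t\hat\sigma,36Ht^2\}.$$
Along a segment, $\hat\sigma^2$ is a quadratic polynomial. So the segment splits into finitely many pieces, on each of which one branch attains the maximum.

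On the second branch the gradient is $\hat p$. On the first, $\hat\sigma\ge6Ht$, and the gradient has entries
$$\hat p(x)\big[1-6t(W(x)-\hat pW)/\hat\sigma\big].$$
These are nonnegative and sum to one. In both cases the gradient has $\ell_1$ norm one. ∎

**Lemma C.4.** *For Basin-VI, with probability at least $1-8SATe^{-\iota}$, every pair with $n=n_2(s,a)\ge1$ satisfies*
$$0\le\zeta(s,a)\le12\sqrt{\iota\operatorname{Var}_{P_{s,a}}(\Pi_{s,a}\hat V)/n}+72H\iota/n.$$

*Proof.* Condition on $\mathcal D_1$ and on the state-action pairs in $\mathcal D_2$. Fix $(s,a)$, and write $p=P_{s,a}$ and $t=\sqrt{\iota/n}$. For a vector $W$, let $\sigma$ and $\hat\sigma$ be its standard deviations under $p$ and $\hat p$. We show that $W=\Pi\hat V$ satisfies
$$|(\hat p-p)W|\le2\sigma t+5Ht^2,\qquad|\hat\sigma-\sigma|\le6Ht. \tag{C.3}$$
This is trivial for $t>1$, so assume $t\le1$.

First take a fixed $W\in[0,H]^S$, and let $Z=(W-pW)^2$. The variance of $Z$ is at most $H^2\sigma^2$. By Bernstein's inequality, with probability at least $1-4e^{-\iota}$,
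$$|(\hat p-p)W|\le\sqrt2\sigma t+\tfrac23Ht^2,\qquad|\hat pZ-\sigma^2|\le\sqrt2H\sigma t+\tfrac23H^2t^2.$$
The second bound gives $\sqrt{\hat pZ}\le\sigma+Ht$. It also gives $\sqrt{\hat pZ}\ge\sigma-2Ht$: this is trivial if $\sigma<2Ht$, and otherwise follows on dividing by $\sigma$. Now $\hat pZ=\hat\sigma^2+((\hat p-p)W)^2$ and $|(\hat p-p)W|\le2Ht$. Hence $|\hat\sigma-\sigma|\le4Ht$.

For $u\in[0,H]$, modify (2.2) so that its output at $s$ is $u$, and call the fixed point $V^{s,u}$. This vector does not depend on the next states sampled from $s$ in $\mathcal D_2$. Moreover $V^{s,\hat V(s)}=\hat V$. Contraction at the other states gives $\|V^{s,u}-V^{s,u'}\|_\infty\le|u-u'|$.

Apply the fixed-vector bounds to $\Pi V^{s,u}$ for $u\in\{0,H/T,\dots,H\}$. One of these vectors is within $H/T\le Ht^2$ of $\Pi\hat V$. Means and standard deviations are 1-Lipschitz, so (C.3) follows. Over all pairs, the failure probability is at most $4SA(T+1)e^{-\iota}\le 8SATe^{-\iota}$.

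By (C.3),
$$|(\hat p-p)W|\le2\hat\sigma t+17Ht^2\le b(\hat V)\le6\sigma t+36Ht^2.$$
Since $pW=p\hat V\ge0$, we obtain $0\le\zeta(s,a)\le2b(\hat V)$. ∎

## D. Proofs of Theorems 4.2 and 4.3

Put $\xi(s)=\iota/(T\mu_b(s,\pi^\star(s)))$ and $\bar\xi=\mu^\star\xi=K\iota/T$. By the Chernoff bound, outside an event of probability $2Se^{-\iota}$,
$$\xi(s)\le1/16\quad\Longrightarrow\quad\iota/n_j(s,\pi^\star(s))\le4\xi(s)\quad(j=1,2). \tag{D.1}$$
If $\xi(s)>1/16$, we use $\zeta^\star(s)\le H\le16H\xi(s)$ instead. Pairs with no samples have $\zeta\ge0$, because their lower estimate is zero.

**Proof of Theorem 4.2.** Work on the events of (D.1) and Lemma C.4, so that Lemma C.1 applies. Write $\Pi\hat V=\Pi V^\star-\Pi D$. The triangle inequality and Proposition 3.1 give
$$\zeta^\star(s)\le24\sqrt{\xi(s)}\Big(\sigma_\star(s)+\sqrt{\operatorname{Var}_{P_{s,\pi^\star(s)}}(D)}\Big)+288H\xi(s).$$
Let $E=\mu^\star\zeta^\star$ and $F=\sum_s\mu^\star(s)\sigma_\star(s)\sqrt{\xi(s)}$. By Lemmas C.1 and C.2, the $\mu^\star$-average of the variances of $D$ is at most $8HE$. Cauchy–Schwarz and then the AM–GM inequality yield
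$$E\le24F+24\sqrt{8HE\bar\xi}+288H\bar\xi\le24F+E/2+2592H\bar\xi.$$
So $E\le48F+5184H\bar\xi$, and Lemma C.1 gives (4.1).

Since $V^\star-\gamma P^\star V^\star\le1$, Lemma C.2 and Proposition 3.1 give $\mu^\star\sigma_\star^2\le8H$. Hence $F\le\sqrt{8H\bar\xi}$, which is the second claim.

Now suppose the rows of $\pi^\star$ lie in $\mathcal P_{\rm uni}(\ell)$. Consider such a row $p$, with $n_1\ge1$ samples in $\mathcal D_1$. A state with $p(y)>\iota/n_1$ is missed with probability at most $e^{-\iota}$. Outside an event of probability $S^2e^{-\iota}$, none is missed in any of these rows.

The set $\{p>\iota/n_1\}$ is then fully observed, and it is connected or empty. It therefore lies in one basin. So $\Pi V^\star$ is constant outside a set of mass at most $\ell\iota/n_1$. With (D.1), this gives
$$\sigma_\star^2(s)\le4H^2\ell\,\xi(s).$$
This bound is trivial when $\xi(s)>1/16$. Thus $F\le2H\sqrt\ell\,\bar\xi$, which is the third claim.

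The total failure probability is at most $(2S+8SAT+S^2)e^{-\iota}\le\delta$. ∎

**Proof of Theorem 4.3.** For a product law, the $i$th score coordinate is the score of the $i$th factor. Apply Proposition 3.2 to every factor of every sampled row, conditionally on the counts. The failure probability is at most $SAd(m+2)e^{-\iota}\le2S^2Ae^{-\iota}$.

Total variation is subadditive over products, so the penalty in (3.4) bounds $|(\tilde P_{s,a}-P_{s,a})V|$ for all $V\in[0,H]^S$. Hence $\zeta$ lies between zero and twice that penalty. By (D.1), $\zeta^\star\le3840\,dH\xi\log_2T$. Lemma C.1 completes the proof, with total failure probability at most $(2S+2S^2A)e^{-\iota}\le\delta$. ∎

## E. Proof of Theorem 4.4

The upper bounds follow from Theorems 4.2 and 4.3 with $\delta=1/T$. Here we use the trivial bound $H$ and the inequality $\min\{H,H^2/N\}\le\sqrt{H^3/N}$. Without scores, run Basin-VI with $\Pi$ equal to the identity. The proof of its general bound is unchanged.

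For the lower bounds, put
$$w=\tfrac1{2000}\min\{1/H,\ 1/N\}.$$

### E.1. Reduction to Testing

The next lemma is an application of Assouad's method.

**Lemma E.1.** *Consider a two-action MDP whose rewards depend only on the state. Suppose the actions coincide outside a set $I\ne\mathcal S$ of size $k\ge S/9$. Suppose also that, for some $g,\nu>0$:*

1. *$Q^\star(s,1)-Q^\star(s,2)\ge g$ for $s\in I$;*
2. *$\mu^\star(I)\le\nu$, and $\mu_\pi(s)\ge\nu/(4k)$ for all $\pi$ and all $s\in I$;*
3. *for $s\in I$, the laws of the outcome observed after actions 1 and 2 satisfy $\nu h^2\le10w$.*

*Then every class containing the rows of this MDP has minimax risk at least $H\nu g/32$.*

*Proof.* For $v\in\{0,1\}^I$, let $M_v$ swap the two action labels at the states with $v_s=1$. If $A>2$, add unsampled copies of the action labelled 2, and count their use as use of that label.

All $M_v$ have the same rewards and the same optimal state occupancy $\mu^\star$. Set $\mu_b(s,a)=\mu^\star(s)/C^\star$ for $a=1,2$. Add the remaining mass $1-2/C^\star$ to a pair whose state is outside $I$. Assumption 4.1 then holds for every $v$.

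At least $k/2$ states of $I$ have $\mu^\star(s)\le2\nu/k$. Suppose $v$ and $v'$ differ only at such a state $s$. The squared Hellinger distance between their batches is at most
$$T\cdot\frac{4\nu}{kC^\star}\cdot h^2\le360Nw\le\frac14.$$
Their total variation distance is thus at most $1/2$. Averaged over $v$, any algorithm therefore puts expected probability at least $1/4$ on the worse action at $s$. By (B.2), its average sub-optimality is at least
$$H\cdot\frac k2\cdot\frac\nu{4k}\cdot\frac g4=\frac{H\nu g}{32}.\qquad∎$$

The constructions below use two further facts.

**Sticky states.** Suppose a state $s$ has reward one, and both its rows give $s$ mass at least $1-1/(9H)$. Starting from $s$, the expected discounted time spent there is at least $(1/H+1/(9H))^{-1}=0.9H$. Hence, for every policy,
$$V^\pi(s)\ge0.9H,\qquad\mu_\pi(s)\ge0.9\rho(s). \tag{E.1}$$

**Two subsets of the grid.** Let $Y=\{y:y_1\text{ even},\ y_1\le m-2\}$. The pairs $\{y,y+e_1\}$, $y\in Y$, are disjoint, and $|Y|\ge S/3$.

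Let $G_0=\{x:2\le x_1\le m-2\}$ if $m\ge4$. If $m\le3$, then $d\ge2$, and we let $G_0=\{x:x_1=x_2=1\}$. In either case $G_0$ is connected and has at least $S/9$ points. It contains neither 0 nor any neighbor of 0. It contains exactly one neighbor of $e_1$.

### E.2. Unimodal Rows

Each decision state will leak into a flat plateau, which is joined to it only through a rarely sampled gate. The score at the mode then says nothing about the height of the plateau.

**Construction.** Let
$$j=\min\{\ell-2,\ \lceil S/9\rceil,\ \lfloor1/(20Hw)\rfloor\}\ge\tfrac1{40}\min\{\ell,\ 1/(Hw)\}.$$
Choose a connected set $G\subset G_0$ of size $j$ that contains the neighbor of $e_1$.

There is a set $I$ of size $k\ge S/8$ with $|(s+G)\cap I|\le j/2$ for every $s\in I$. Indeed, select each state independently with probability $1/4$. Keep a selected $s$ if at most half of $s+G$ was selected. Since $0\notin G$, Markov's inequality shows that each state is kept with probability at least $1/8$.

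States in $I$ have reward one, and $\rho$ is uniform on $I$. All other states are absorbing with reward zero. For $s\in I$, define
$$p_\theta=\frac{\mathbf 1_{\{s\}}+w\mathbf 1_{\{s+e_1\}}+\theta w\mathbf 1_{s+G}}{Z_\theta},\qquad Z_\theta=1+w+\theta wj.$$
Action 1 uses $p_\theta$ with $\theta=1-1/(2\sqrt j)$, and action 2 uses $p_1$.

Each nonempty superlevel set is $\{s\}$, $\{s,s+e_1\}$ or the whole support. All three are connected, so the rows lie in $\mathcal P_{\rm uni}(\ell)$. Each row leaves $s$ with probability at most $2wj\le1/(10H)$. By (E.1), condition 2 of Lemma E.1 holds with $\nu=1$.

**The gap.** The plateau $s+G$ has mass $\lambda_\theta=\theta wj/Z_\theta$. Since $1+w\le Z_\theta\le Z_1\le1.05$,
$$\Delta:=\lambda_1-\lambda_\theta=\frac{(1+w)(1-\theta)wj}{Z_1Z_\theta}\in\Big[\frac{w\sqrt j}4,\ \frac{w\sqrt j}2\Big].$$
The two rows have the same conditional law on $\{s,s+e_1\}$, under which $V^\star$ has mean at least $0.9H/(1+w)\ge3H/4$. Both are uniform on the plateau, where $V^\star$ has mean at most $H/2$. The action gap is therefore at least $\gamma\Delta H/4$. We may take $g=Hw\sqrt j/32$.

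**The information.** Because the conditional laws agree, $h^2(p_\theta,p_1)$ equals the squared Hellinger distance between Bernoulli laws with parameters $\lambda_\theta$ and $\lambda_1$. Since $\lambda_1(1-\lambda_1)\ge wj/2$, it is at most $w/2$.

The two scores can differ only at the gate $s+e_1$ and at its unique neighbor in $s+G$. Each of these states has mass at most $w$ under either row. Appending scores thus adds at most $4w$ to $h^2$, and condition 3 holds.

Lemma E.1 gives risk at least $H^2w\sqrt j/1024$. This is at least a universal constant times $\min\{H^2w\sqrt\ell,\sqrt{H^3w}\}$. Substituting $w$ proves the unimodal bound.

### E.3. Bimodal Rows, and Batches Without Scores

Take a set $I$ of size at least $S/9$ and a map $z$ from $I$ to its complement. States in $I$ have reward one, and $\rho$ is uniform on $I$. The other states are absorbing with reward zero. At $s\in I$, action $a$ moves to $z(s)$ with probability $\lambda_a$ and otherwise stays, where
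$$\lambda_2=\frac1{9H},\qquad\lambda_1=\lambda_2-\sqrt{w/H}>0.$$
By (E.1), conditions 1 and 2 hold with $\nu=1$ and $g=0.45\sqrt{Hw}$. The two next-state laws satisfy
$$h^2\le\frac{w/H}{\lambda_2(1-\lambda_2)}\le10w.$$
So whenever scores are absent or constant, Lemma E.1 gives risk at least a constant times $\sqrt{H^3w}$. This is the third rate. We make two choices.

- Take $I=G_0$ and $z(s)=0$. The rows are bimodal. Their two support points are not neighbors, so every observed score coordinate equals one. This proves the bound for $\mathcal P_{\rm bi}$ and $\mathcal P_{\rm all}$ with scores.
- Take $I=Y$ and $z(s)=s+e_1$. These rows belong to all four classes. This proves the bounds without scores.

The same argument explains the product structure in $\mathcal P_{\rm lc}$. For $d\ge2$, take $I=\{y\in Y:y_2\le m-2\}$ and $z(s)=s+e_1+e_2$. The rows are restrictions to the grid of log-concave functions on $\mathbb R^d$, but their scores are constant. That weaker form of log-concavity therefore gives no gain.

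### E.4. Log-Concave Rows

Remove one point $z$ from $Y$, leaving a set $Y'$ of size $k\ge S/3-1\ge S/9$. Let $\rho$ be uniform on $Y'$. Each $y\in Y'$ has reward one. Under either action, it moves to $y+e_1$ with probability $w$ and otherwise stays.

Put $I=Y'+e_1$. At $y+e_1\in I$, the reward is zero, action 1 returns to $y$, and action 2 moves to $z$. All remaining states, including $z$, are absorbing with reward zero. Every row lies in $\mathcal P_{\rm lc}$.

By (E.1), condition 1 holds with $g=0.45H$. Since $\mu_\pi(y+e_1)=\gamma w\mu_\pi(y)$, condition 2 holds with $\nu=w$. Condition 3 follows from $h^2\le2$, even if a sample reveals its whole row. Lemma E.1 gives risk at least a constant times $H^2w$, which is the first rate. ∎

## F. Proof of Theorem 4.5

Condition first on the sampled states, without their scores. The law of $p$ is then Dirichlet with total parameter $c=\alpha_0+n$. Since $p$ is almost surely positive, the sampled states alone determine the basins.

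Given these states, the scores determine the conditional laws within the basins. Conversely, those laws determine the scores, because a sampled state $x$ shares its basin with every $x+e_i$. By the independence property in Appendix B, observing the scores leaves the law of the vector $\lambda$ of basin masses unchanged. It is still Dirichlet with total parameter $c$. Let $\bar\lambda$ be its mean.

Given all the data, the values $v_B=\mathbb E_p[V\mid B]$ are known. Also $pV=\lambda v$ and $\operatorname{Var}_p(\Pi V)=\operatorname{Var}_\lambda(v)$. The posterior variance of $pV$ is therefore
$$\Gamma=\operatorname{Var}_{\bar\lambda}(v)/(c+1).$$
By the law of total variance,
$$\mathbb E[\operatorname{Var}_p(\Pi V)\mid\text{data}]=\operatorname{Var}_{\bar\lambda}(v)-\Gamma=c\,\Gamma.$$
The minimum mean squared error is $\mathbb E\Gamma$, attained by the posterior mean. Taking expectations gives $\mathbb E\Gamma=\mathbb E\sigma_n^2(p,V)/(n+\alpha_0)$. ∎
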